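# Learning When to Say No in Search Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans, Evans and McGough (2021) prove that value-function learning leads a worker to optimal search behavior when wage offers are exogenous. We extend their global, almost sure result to a matching economy in which wages are bargained and job creation responds to beliefs. Finitely many workers and groups of employers share the same fundamentals, including a productivity distribution with finite variance, but each has its own beliefs and decreasing gain. Both parties learn from each search episode, and every agent has episodes at an expected rate bounded away from zero. Beliefs converge to the rational expectations equilibrium whenever the gains can be ranked by speed, as gains that are powers of time always can. If the meeting probability is strictly increasing in employers' beliefs, convergence holds for all gains if and only if the best-response map has no two-cycle. Under free entry, a matching technology delivers convergence for all gains and all remaining primitives if and only if its elasticity with respect to tightness never exceeds one half.

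JEL Classifications: C62; D83; D84; E24; J64

Key Words: Search and matching; Value-function learning; Heterogeneous gains; Global stability; Matching elasticity

## 1 Introduction

We ask whether a job seeker can learn which offers to refuse when the offers are themselves produced by learning. Evans, Evans and McGough (2021) (EEM) study a worker in the model of McCall (1970) who remembers a single number, the perceived value of search, and revises it as she sees wage draws. Their main result, Theorem 2, states that under decreasing gain this number converges almost surely to its optimal value from any starting point. In that theorem the market does not react to the worker. EEM name general equilibrium as a direction for further work, and we prove the theorem in such a setting.

The difficulty is that equilibrium learning is self-referential. Optimistic employers create jobs, which teaches workers that search is valuable. Workers then bargain for higher wages, which teaches employers that jobs are unprofitable. Agents learn at different speeds, and their beliefs also determine who is searching and hence who receives data.

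Our economy combines the islands of Lucas and Prescott (1974) with the match-specific productivity, Nash bargaining and free entry of Pissarides (1985). There are finitely many workers and islands. Fundamentals are common, utility is concave, productivity has finite variance, and the separation rate is known. Workers use the EEM rule, and the employers on each island use its counterpart for the value of meeting a worker, starting from any positive estimate. The pattern of search may depend on history in any way, provided that both parties record each episode and that every agent has a bounded number of episodes per period, with a conditional mean bounded away from zero. Gains satisfy the same summability conditions as in EEM. The EEM environment is the special case in which meetings are certain and workers have all the bargaining power.

We obtain three results. Theorem 1 establishes global, almost sure convergence to the rational expectations equilibrium (REE) under either of two conditions: the economy's best-response map has no two-cycle, or the gains are *ranked*. The second condition adds no restriction on the economy. It covers a common gain sequence, as well as gains $c_at^{-d_a}$ with a different constant and exponent for every agent $a$.

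Theorem 2 shows that both conditions are sharp. When meetings respond strictly to beliefs, any two-cycle permits nonconvergence, even with deterministic, monotone gains. In addition, the little-$o$ requirement in the definition of ranked gains cannot be relaxed to big-$O$. Theorem 3 identifies the matching technologies under which learning succeeds for all gains and all other primitives: the elasticity of the meeting probability with respect to tightness must be at most one half.

The result for ranked gains rests on the fact that the two parties learn from the same event. We construct a measure of each agent's error such that, to first order and per unit of gain, the worker's mistake and the employers' mistake have equal and opposite expected effects on each other's measure. These effects cancel episode by episode, so we never need to know who meets whom.

Our work is related to several literatures. With exogenous offers the EEM recursion is a stochastic approximation to a contraction, and its hypotheses can be relaxed by general results. Tsitsiklis (1994) allows random, component-specific gains when the mean update is monotone or a maximum-norm contraction. Nguyen et al. (2026) trade noise moments against summability of a single gain sequence, given a fixed mean update with negative drift. We claim nothing new for exogenous offers. In equilibrium the feedback is negative and can be arbitrarily strong, and the mean update changes with the pattern of search.

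For matching models, Schäfer and Singleton (2015) establish expectational stability when agents estimate a forecasting equation, and Di Pace, Mitra and Zhang (2021) study the business-cycle effects of learning about wages. Fudenberg and He (2026) consider patient learners on both sides of a product market. Giannitsarou (2003) and Honkapohja and Mitra (2006) show that heterogeneous gains matter for stability in linear forecasting models. We know of no earlier global convergence theorem for a matching economy in which both sides learn their values from their own experience.

In the theory of learning in games, Sayin and Cetiner (2021) treat zero-sum games with asymptotically proportional gains. Duvocelle et al. (2018) note the same extension for monotone games and leave separated time scales open. The multiple time-scale method of Borkar (1997) and Leslie and Collins (2003) requires fast variables to settle at a point determined by the slow ones. That can fail here, because a fast learner may keep changing partners.

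Two ideas in our proofs are borrowed. Trapping adaptive behavior between iterated best responses goes back to Milgrom and Roberts (1991), and the resulting two-cycle criterion parallels the eductive stability of Guesnerie (1992) and the small-gain theorem of Angeli and Sontag (2003). Our error measures are modeled on Volterra's Lyapunov function for predator-prey systems: see Goh (1977).

Section 2 describes the economy. Section 3 introduces learning and states the convergence and nonconvergence theorems. Section 4 applies them to the matching technology, and Section 5 offers closing remarks.

## 2 The Model and Rational Expectations Equilibrium

Time is discrete and all agents have discount factor $\beta$. There are finitely many workers $i\in\mathcal I$ and islands $j\in\mathcal J$. A worker consumes her wage when employed and a benefit $b$ otherwise, and has period utility $U$. Employers are risk neutral. A match is destroyed at the end of each period with probability $\alpha$.

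In a *search episode* a worker visits an island. If the employers there believe that meeting a worker is worth $J$, she meets one of them with probability $\Lambda(J)$. Section 4 derives $\Lambda$ from free entry. A meeting reveals the per-period output $y$ of the match, which is drawn from a distribution $F$. The two parties then bargain over a wage no lower than a floor $\underline w$, and the worker has bargaining weight $\eta$.

**Assumption A:**

1. $U$ is $C^2$ on $(0,\infty)$, with $U'>0\geq U''$.
2. $0<\underline w\leq b$, the support of $F$ lies in $[\underline w,\infty)$, $\int y^2dF<\infty$, and $F(b)<1$.
3. $\alpha,\beta\in(0,1)$ and $\eta\in(0,1]$.
4. $\Lambda:[0,\infty)\to[0,1]$ is continuous, nondecreasing, and positive on $(0,\infty)$.

The condition $F(b)<1$ says that some matches are worth forming. It takes the place of EEM's assumption that the reservation wage is interior.

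### 2.1 Bargaining under subjective beliefs

Let $Q$ be a worker's perceived value of beginning a search episode, and let $\phi=(1-\beta(1-\alpha))^{-1}$. As in EEM, agents treat their current beliefs as permanent. The worker therefore values a job with wage $w$ at $\phi U(w)+\alpha\beta\phi Q$, and values going without one at $U(b)+\beta Q$. The difference is $\phi(U(w)-r(Q))$, where her reservation utility is

$$r(Q)=U(b)+\beta(1-\alpha)\big((1-\beta)Q-U(b)\big). \tag{1}$$

A match forms if and only if $U(y)>r(Q)$. Its wage is then the Nash solution

$$w(y,Q)=\arg\max_{\underline w\leq w\leq y}\ \big[(U(w)-r(Q))^+\big]^{\eta}(y-w)^{1-\eta}, \tag{2}$$

which equals $y$ when $\eta=1$. When no match forms we set $w(y,Q)=y$. The perceived surpluses of the worker and the employer from the meeting are

$$s(y,Q)=\phi\big(U(w(y,Q))-r(Q)\big)^+\quad\text{and}\quad\pi(y,Q)=\phi\big(y-w(y,Q)\big). \tag{3}$$

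Write $G(Q)=\int s(y,Q)\,dF(y)$ and $H(Q)=\int\pi(y,Q)\,dF(y)$. When the meeting probability is $\lambda$, the worker's expected valuation of an episode is

$$T(Q,\lambda)=U(b)+\beta Q+\lambda G(Q). \tag{4}$$

For $\lambda=\eta=1$ this is the T-map of EEM.

**Lemma 1.** *Under Assumption A:*

1. *$G$ and $H$ are continuous, nonnegative and nonincreasing, and $G$ is $\beta$-Lipschitz.*
2. *For $\lambda\in[0,1]$ the map $T(\cdot,\lambda)$ has a unique fixed point $R(\lambda)$. The function $R$ is continuous and strictly increasing, and $G(R(1))>0$.*
3. *If $\eta=1$ then $H=0$. If $\eta<1$ then, on $[R(0),R(1)]$, $H$ is positive and strictly decreasing and $G/H$ is nonincreasing.*

Appendix A contains the proofs for this Section.

### 2.2 Equilibrium beliefs

A stationary, symmetric REE is a pair $(Q^*,J^*)$ such that

$$Q^*=T(Q^*,\Lambda(J^*))\quad\text{and}\quad J^*=H(Q^*). \tag{5}$$

The first condition is the worker's Bellman equation, given the equilibrium offers. The second says that employers value a meeting correctly.

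Define the *best-response map* $\Phi=H\circ R\circ\Lambda$. Thus $\Phi(J)$ is the value of a meeting once workers have adapted fully to employers who believe $J$. A *two-cycle* is a pair of distinct points interchanged by $\Phi$.

**Proposition 1.** ***(Equilibrium)*** *Under Assumption A, (5) has a unique solution. The map $\Phi^2=\Phi\circ\Phi$ has a least fixed point $\underline J$ and a greatest fixed point $\overline J$. They satisfy $\underline J\leq J^*\leq\overline J$, $\Phi(\underline J)=\overline J$ and $\Phi(\overline J)=\underline J$, and they coincide if and only if $\Phi$ has no two-cycle. If $x\leq\Phi^2(x)$ then $x\leq\overline J$.*

We put $\underline Q=R(\Lambda(\underline J))$ and $\overline Q=R(\Lambda(\overline J))$, so that $H(\underline Q)=\overline J$ and $H(\overline Q)=\underline J$.

## 3 Learning on Both Sides of the Market

Section 3.1 specifies the data and the updating rules, Section 3.2 gives the convergence theorem, and Section 3.3 examines its limits. An *agent* $a$ is either a worker or an island.

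### 3.1 Experience and updating

In period $t$ worker $i$ holds belief $Q_{i,t}$, island $j$ holds belief $J_{j,t}$, and agent $a$ uses gain $\gamma_{a,t}$. Throughout, *initial beliefs* are arbitrary numbers $Q_{i,0}\in\mathbb R$ and $J_{j,0}>0$. Positivity is needed because an island that meets nobody cannot learn.

Let $\mathcal F_t$ be the history at the moment when period-$t$ beliefs and gains have been set, but before the separation shocks that determine who searches in period $t$. Write $E_t=E(\cdot\,|\mathcal F_t)$. Let $n_{ij,t}$ be the number of episodes of worker $i$ on island $j$ in period $t$, and let $n_{a,t}$ be the total number involving agent $a$. Episode $e$ has a meeting indicator $\chi_e$ and an output $y_e$. All of these variables are $\mathcal F_{t+1}$-measurable.

**Assumption B:**

1. There are constants $N\geq1$ and $\nu>0$ such that $n_{a,t}\leq N$ and $E_tn_{a,t}\geq\nu$ for all $a$ and $t$.
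2. Given $\mathcal F_t$ and the period-$t$ counts, in each episode on island $j$ the variables $\chi_e$ and $y_e$ are independent, $\chi_e=1$ with probability $\Lambda(J_{j,t})$, and $y_e$ has distribution $F$.

The leading example has no social learning. Each unmatched worker visits one island, chosen uniformly at random, and matched workers observe nothing. Every worker then searches with conditional probability at least $\alpha$, so item 1 holds with $N=|\mathcal I|$ and $\nu=\alpha/|\mathcal J|$. This is true under any rule for quits and renegotiation, which is why we need not specify one. Assumption B also allows employed workers to sample the market, as they do in EEM.

Each agent moves its belief toward the values it has just observed:

$$Q_{i,t+1}=Q_{i,t}+\gamma_{i,t}\sum_{e\text{ of }i}\big(U(b)+\beta Q_{i,t}+\chi_e\,s(y_e,Q_{i,t})-Q_{i,t}\big), \tag{6}$$

$$J_{j,t+1}=J_{j,t}+\gamma_{j,t}\sum_{e\text{ on }j}\chi_e\big(\pi(y_e,Q_{i(e),t})-J_{j,t}\big). \tag{7}$$

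The sums run over period-$t$ episodes, and $i(e)$ is the worker in episode $e$. Nobody needs to know $F$, the distribution of beliefs, or the gains of others.

**Assumption C:** Each $\gamma_{a,t}$ is $\mathcal F_t$-measurable and lies in $(0,1/N)$. Almost surely, for every $a$,

$$\sum_t\gamma_{a,t}=\infty\quad\text{and}\quad\sum_t\gamma_{a,t}^2<\infty.$$

### 3.2 Asymptotic rationality

Assumption C says nothing about relative speeds. We call the gains *ranked* if there are a fixed numbering $1,\dots,M$ of the agents and positive $\mathcal F_t$-measurable variables $\tilde\gamma_{a,t}$ such that, almost surely, $\tilde\gamma_{a,t}/\gamma_{a,t}\to1$ for every $a$ and, whenever $k\leq l$,

$$\rho_t=\frac{\tilde\gamma_{k,t}}{\tilde\gamma_{l,t}}\ \text{ is bounded}\quad\text{and}\quad(\rho_{t+1}-\rho_t)^+=o(\gamma_{k,t}). \tag{8}$$

Agents are thus listed from slowest to fastest, and a slower agent may catch up only gradually. The following gains are ranked, for any positive constants $c_a$ compatible with Assumption C.

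1. **Proportional gains.** Here $\gamma_{a,t}\sim c_a\gamma_t$ for a common deterministic sequence $\gamma_t$. Taking $\tilde\gamma_{a,t}=c_a\gamma_t$ makes $\rho_t$ constant.

2. **Powers of time.** Here $\gamma_{a,t}\sim c_a(1+t)^{-d_a}$ with $\frac12<d_a\leq1$. Taking the right side as $\tilde\gamma_{a,t}$ and numbering agents by decreasing $d_a$ makes $\rho_t$ nonincreasing.

3. **Powers of own experience.** Here $\gamma_{a,t}=c_a(1+\sum_{u<t}n_{a,u})^{-d_a}$ with $\frac12<d_a<1$. By Assumption B and the strong law for bounded martingale differences, $\sum_{u<t}n_{a,u}$ is of exact order $t$. Take $\tilde\gamma=\gamma$ and number agents by decreasing $d_a$. Then $\rho_t$ is bounded, and $\rho_{t+1}-\rho_t\leq\gamma_{k,t}(\gamma_{l,t+1}^{-1}-\gamma_{l,t}^{-1})=o(\gamma_{k,t})$.

We say that *learning converges* if, almost surely, $Q_{i,t}\to Q^*$ and $J_{j,t}\to J^*$ for all $i$ and $j$. By continuity, reservation utilities, wage schedules and meeting probabilities then tend to their REE values. We can now state our main result.

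**Theorem 1.** ***(Asymptotic rationality in equilibrium)*** *Let Assumptions A, B and C hold, and take any initial beliefs.*

1. *Almost surely, all limit points of each $Q_{i,t}$ lie in $[\underline Q,\overline Q]$ and all limit points of each $J_{j,t}$ lie in $[\underline J,\overline J]$. If $\Phi$ has no two-cycle, learning converges.*
2. *If the gains are ranked, learning converges whether or not $\Phi$ has a two-cycle.*

To recover Theorem 2 of EEM, take $\eta=1$ and $\Lambda\equiv1$, with one worker, one island and $N$ episodes per period. Then (6) is their algorithm with gain $N\gamma_{i,t}$. Since $\Phi\equiv0$, part 1 gives convergence. Proofs for this Section are collected in Appendix B.

### 3.3 Learning cycles

Suppose that the two sides of the market take turns being the faster learner. Each side then nearly completes its best response before the other moves, and beliefs follow the iterates of $\Phi$. This can happen even though no gain ever rises.

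**Theorem 2.** ***(Learning cycles)*** *Let Assumption A hold. Fix the agents, the constants $N$ and $\nu$, a number $P_0<1$, and initial beliefs with every $Q_{i,0}\in[R(0),R(1)]$. In each case below there are two deterministic, nonincreasing gain sequences satisfying Assumption C, one for all workers and one for all islands, such that the stated event has probability at least $P_0$ under every process of episodes satisfying Assumption B.*

1. *Suppose that $\Lambda$ is strictly increasing, $\underline J<\overline J$, and every $J_{j,0}>\overline J$. The event is that, for all $i$ and $j$,*
$$\liminf_tQ_{i,t}=\underline Q,\quad\limsup_tQ_{i,t}=\overline Q,\quad\liminf_tJ_{j,t}=\underline J,\quad\limsup_tJ_{j,t}=\overline J.$$
2. *Suppose that $\Phi^2(x)>x$ for some $x>J^*$, and every $J_{j,0}\geq x$. The event is that no agent's belief has a limit. In this case the gains can be chosen to be of exact order $1/t$, with $\gamma_{a,t}-\gamma_{a,t+1}=O(t^{-2})$.*

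Part 1 shows that the bounds in Theorem 1 are attained. In part 2 the ratio of any two gains is bounded and changes by $O(1/t)$ per period, so $o(\gamma_{k,t})$ cannot be replaced by $O(\gamma_{k,t})$ in (8). Section 4 provides economies that satisfy the hypothesis of part 2. The first parts of the two theorems combine as follows.

**Corollary 1.** ***(Exact criterion)*** *Under Assumptions A and B, with $\Lambda$ strictly increasing, learning converges for all initial beliefs and all gains satisfying Assumption C if and only if $\Phi$ has no two-cycle.*

## 4 Application: the matching elasticity

Let tightness $\theta$ be recruiting effort per search episode on an island. Effort is divisible and has unit cost $c>0$. A *matching technology* is a continuous, nondecreasing meeting probability $p:[0,\infty)\to[0,1]$, vanishing only at zero, such that $\theta/p(\theta)$ increases strictly from $0$ to $\infty$ on $(0,\infty)$. Employers enter until perceived profit is zero, that is, until $c\theta=p(\theta)J$. Hence

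$$\Lambda\big(c\theta/p(\theta)\big)=p(\theta)\quad\text{and}\quad\Lambda(0)=0, \tag{9}$$

and this $\Lambda$ satisfies item 4 of Assumption A.

**Theorem 3.** ***(The threshold one half)*** *Fix a matching technology $p$ and a cost $c$, and let $\Lambda$ be given by (9). The following are equivalent:*

*a. The function $p(\theta)/\sqrt\theta$ is nonincreasing on $(0,\infty)$.*

*b. Learning converges from all initial beliefs, for every choice of the remaining primitives, agents, episodes and gains satisfying Assumptions A, B and C.*

The proof is in Appendix C. For differentiable $p$, condition (a) says that the elasticity $\theta p'(\theta)/p(\theta)$ never exceeds one half. The technologies $\min\{1,\mu\theta^\xi\}$ and $1-\exp(-\mu\theta^\xi)$, with $\mu>0$ and $0<\xi<1$, satisfy it exactly when $\xi\leq\frac12$. Petrongolo and Pissarides (2001) place the elasticity of matches with respect to unemployment between 0.5 and 0.7. Under constant returns this corresponds to $\xi$ between 0.3 and 0.5.

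Instability above the threshold does not require extreme parameters. Let $U(w)=w$ and $\eta<1$, let $F$ be continuous, and let $p$ be differentiable with elasticity $\xi<1$ at the REE. Write $\Delta=\phi\beta(1-\alpha)$, and let $h=\Lambda(J^*)(1-F(r(Q^*)))$ be the job-finding rate. Appendix C shows that

$$-\Phi'(J^*)=\frac{\xi}{1-\xi}\cdot\frac{\eta\Delta h}{1+\eta\Delta h}. \tag{10}$$

When this exceeds one, part 2 of Theorem 2 applies to every $x$ slightly above $J^*$. With $\eta=\frac12$ and EEM's monthly values $\beta=0.996$, $\alpha=0.03$ and $h=0.43$, the second factor is about $0.86$. An elasticity of $0.54$ is then enough to permit learning cycles.

## 5 Conclusions

The asymptotic rationality of value-function learning does not depend on offers being exogenous. In our matching economy, agents who each store one number and observe only their own search episodes reach the REE almost surely, provided their gains are ranked. For unrestricted decreasing gains and a strictly increasing meeting probability, the exact requirement is that the best-response map have no two-cycle. Under free entry, a matching elasticity of at most one half guarantees this.

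We have assumed common fundamentals, a known separation rate and no aggregate shocks. With heterogeneous fundamentals the equilibrium itself depends on who meets whom, and our theorems do not cover that case.

## Appendix A: Proofs of results in Section 2

**Proof of Lemma 1.** *Item 1.* Regard $w$, $S=(U(w)-r)^+$ and $\Pi=y-w$ as functions of $(y,r)$. If $\eta=1$ then $S=(U(y)-r)^+$ and $\Pi=0$. If $\eta<1$, put $\omega=\eta/(1-\eta)$ and

$$\psi_y(w)=U(w)-\omega U'(w)(y-w).$$

On $[\underline w,y]$ we have $\psi_y'\geq U'/(1-\eta)>0$, and $\psi_y(y)=U(y)$. Where the Nash product is positive, its derivative has the sign of $r-\psi_y(w)$. Hence $w=\underline w$ for $r\leq\psi_y(\underline w)$, and $w=y$ for $r\geq U(y)$. Between these values $w=\psi_y^{-1}(r)$, and

$$S=\omega U'(w)\Pi>0,\qquad 0<-\Pi_r\leq\frac{1-\eta}{U'(w)},\qquad\eta\leq-S_r\leq1. \tag{11}$$

For every $\eta$, therefore, $S$ and $\Pi$ are continuous, piecewise $C^1$ and nonincreasing in $r$. Moreover $S$ is 1-Lipschitz in $r$, and is positive exactly when $U(y)>r$. We also have $\Pi\leq y$ and $S\leq(U(y)-r)^+$, and the last expression grows at most linearly in $y$ by concavity. Since $0<\phi r'(Q)<\beta$, item 1 follows by dominated convergence.

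*Item 2.* By item 1, the difference quotients of $Q\mapsto T(Q,\lambda)-Q$ lie in $[-1,-(1-\beta)]$. This function therefore has a unique zero $R(\lambda)$. We have $R(0)=U(b)/(1-\beta)$ and

$$(1-\beta)\big(R(\lambda)-R(0)\big)=\lambda G(R(\lambda)). \tag{12}$$

Since $r(R(0))=U(b)$ and $F(b)<1$, we have $G(R(0))>0$. If $G(R(\lambda))=0$, then (12) gives $R(\lambda)=R(0)$, a contradiction. So $G(R(\lambda))>0$ for all $\lambda$. The identity

$$T(R(\lambda),\lambda')-R(\lambda)=(\lambda'-\lambda)G(R(\lambda)),$$

together with the bounds on difference quotients, shows that $R$ is continuous and strictly increasing.

*Item 3.* The case $\eta=1$ is immediate. Let $\eta<1$ and $r\in[U(b),r(R(1))]$. The event $A=\{U(y)>r\}$ has positive probability because $G(R(1))>0$. On $A$ we have $y>b\geq\underline w$, so $\psi_y(\underline w)<U(\underline w)\leq r$ and (11) applies. This shows that $H$ is positive and strictly decreasing on $[R(0),R(1)]$.

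Let $\bar S(r)=ES$ and $\bar\Pi(r)=E\Pi$. By Tonelli's theorem these functions are absolutely continuous, and for almost every $r$ in the interval, (11) gives

$$-\bar S'\geq\eta P(A),\qquad-\bar\Pi'\leq(1-\eta)E\big[1_A/U'(w)\big].$$

On $A$, both $1/U'(w)$ and $S=U(w)-r$ are nonnegative, nondecreasing functions of the random wage $w$. Chebyshev's association inequality, applied conditionally on $A$, yields

$$E\big[1_A/U'(w)\big]\,\bar S\leq P(A)\,E\big[1_AS/U'(w)\big]=P(A)\,\omega\,\bar\Pi.$$

Hence $-\bar\Pi'\bar S\leq\eta P(A)\bar\Pi\leq-\bar S'\bar\Pi$, so $(\bar S/\bar\Pi)'\leq0$ almost everywhere. The ratio is absolutely continuous and $r(Q)$ is increasing, so $G/H$ is nonincreasing. ■

**Proof of Proposition 1.** By Lemma 1, $\Phi$ is a bounded, continuous, nonincreasing map of $[0,\infty)$ into itself. It has exactly one fixed point $J^*$, and (5) holds if and only if $J^*$ is this point and $Q^*=R(\Lambda(J^*))$.

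The fixed points of $\Phi^2$ form a compact set, consisting of $J^*$ and the points of the two-cycles. On this set $\Phi$ is an order-reversing involution, so it interchanges the extreme points. Finally, $\Phi^2$ is nondecreasing. If $x\leq\Phi^2(x)$, the iterates of $x$ under $\Phi^2$ rise to a fixed point, and so $x\leq\overline J$. ■

## Appendix B: Proofs of results in Section 3

We use two standard martingale facts (see Hall and Heyde (1980), Chapter 2). Let $Y_t$ be $\mathcal F_{t+1}$-measurable. If $E_tY_t=0$, then $\sum Y_t$ converges almost surely on the event $\{\sum E_tY_t^2<\infty\}$. If $Y_t\geq0$, then $\sum Y_t$ is finite almost surely on $\{\sum E_tY_t<\infty\}$. We also need a deterministic estimate.

**Lemma B.1.** *Let $g_t\in[0,1]$ and $x_{t+1}\leq(1-g_t)x_t+g_tz_t+\varepsilon_t$.*

1. *If $z_k\leq z$ and $|\sum_{t=k}^{v-1}\varepsilon_t|\leq\delta$ for all $u\leq k<v$, then*
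$$x_v\leq z+(x_u-z)^+\exp\Big(-\sum_{t=u}^{v-1}g_t\Big)+\delta.$$
2. *If $\sum g_t=\infty$ and $\sum\varepsilon_t$ converges, then $\limsup x_t\leq\limsup z_t$.*

**Proof.** Let $P_k=\prod_{t=k}^{v-1}(1-g_t)$, which is nondecreasing in $k$, with $P_v=1$. Iteration gives

$$x_v-z\leq P_u(x_u-z)+\sum_{t=u}^{v-1}P_{t+1}\varepsilon_t.$$

Put $\Sigma_k=\sum_{t=k}^{v-1}\varepsilon_t$. The last sum equals $P_{u+1}\Sigma_u+\sum_{k=u+1}^{v-1}(P_{k+1}-P_k)\Sigma_k$, which is a convex combination of the $\Sigma_k$. This proves item 1. For item 2, take any $z>\limsup z_t$ and $\delta>0$, choose $u$ large, and let $v\to\infty$. ■

When the recursion is an equality, applying the Lemma to $-x_t$ gives the corresponding lower bounds.

Let $X_{a,t}$ be the belief of agent $a$, and write (6)–(7) as $X_{a,t+1}=X_{a,t}+\gamma_{a,t}Z_{a,t}$. Island beliefs remain positive because $\pi\geq0$ and $N\gamma_{j,t}<1$. Put $m_{ij,t}=E_tn_{ij,t}$. Assumption B gives

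$$\begin{aligned}E_tZ_{i,t}&=\sum_jm_{ij,t}\big(T(Q_{i,t},\Lambda(J_{j,t}))-Q_{i,t}\big),\\E_tZ_{j,t}&=\sum_im_{ij,t}\,\Lambda(J_{j,t})\big(H(Q_{i,t})-J_{j,t}\big).\end{aligned} \tag{13}$$

Each $Z_{a,t}$ has at most $N$ terms, $\pi\leq\phi y$, and $s$ is bounded by a multiple of $1+y+|Q|$. So there is a constant $K$, depending only on the primitives and $N$, with

$$E_tZ_{a,t}^2\leq K(1+X_{a,t}^2). \tag{14}$$

By the proof of Lemma 1, $T(Q,\lambda)-Q$ equals $R(\lambda)-Q$ times a number in $[1-\beta,1]$. With $\varepsilon_{a,t}=\gamma_{a,t}(Z_{a,t}-E_tZ_{a,t})$ we may therefore write

$$X_{a,t+1}=X_{a,t}+\gamma_{a,t}\kappa_{a,t}(\tau_{a,t}-X_{a,t})+\varepsilon_{a,t}, \tag{15}$$

where the *target* $\tau_{a,t}$ and the *speed* $\kappa_{a,t}$ are as follows.

- For a worker, $\tau_{i,t}$ is a weighted average of the numbers $R(\Lambda(J_{j,t}))$, and $\nu(1-\beta)\leq\kappa_{i,t}\leq N$.
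- For an island, $\tau_{j,t}$ is a weighted average of the numbers $H(Q_{i,t})$, and $\kappa_{j,t}=\Lambda(J_{j,t})E_tn_{j,t}\leq N$.

In particular, workers' targets lie in $[R(0),R(1)]$ and islands' targets lie in $[0,\phi Ey]$.

**Lemma B.2.** *Under Assumptions A, B and C, almost surely each $X_{a,t}$ is bounded and*

$$\liminf_t\tau_{a,t}\leq\liminf_tX_{a,t}\leq\limsup_tX_{a,t}\leq\limsup_t\tau_{a,t}.$$

**Proof.** We drop the index $a$. Let $B$ bound all targets in absolute value, and set $V(x)=1+((|x|-B)^+)^2$. Then $V(x+z)\leq V(x)+V'(x)z+z^2$ and $V'(X_t)(\tau_t-X_t)\leq0$. Since $1+x^2$ is bounded by a multiple of $V(x)$, (14) gives a constant $K'$ with

$$E_tV(X_{t+1})\leq(1+K'\gamma_t^2)V(X_t). \tag{16}$$

As in Robbins and Siegmund (1971), $V(X_t)/\prod_{u<t}(1+K'\gamma_u^2)$ is a nonnegative supermartingale, and hence is bounded almost surely. The product converges, so $X_t$ is bounded. By (14), $\sum E_t\varepsilon_t^2<\infty$, and so $\sum\varepsilon_t$ converges.

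By Lemma B.1 it remains to show that $\sum\gamma_t\kappa_t=\infty$. This is clear for a worker. For an island, let $C_t$ be its number of meetings in period $t$, so that $E_tC_t=\kappa_t$. On the event $\{\sum\gamma_t\kappa_t<\infty\}$ we have $\sum\gamma_tC_t<\infty$ almost surely. Since $J_{t+1}\geq(1-\gamma_tC_t)J_t$ and $\gamma_tC_t<1$, it follows that $\inf J_t>0$, and hence $\inf\kappa_t>0$. This contradicts $\sum\gamma_t=\infty$, so the event is null. ■

**Proof of Theorem 1, part 1.** Let $J_-=\min_j\liminf_tJ_{j,t}$ and $J_+=\max_j\limsup_tJ_{j,t}$, and define $Q_\pm$ in the same way. By Lemma B.2 these numbers are finite almost surely, and

$$R(\Lambda(J_-))\leq Q_-\leq Q_+\leq R(\Lambda(J_+)),\qquad H(Q_+)\leq J_-\leq J_+\leq H(Q_-).$$

Thus $J_-\geq\Phi(J_+)$ and $J_+\leq\Phi(J_-)\leq\Phi^2(J_+)$. Proposition 1 gives $J_+\leq\overline J$, and then $J_-\geq\Phi(\overline J)=\underline J$. The bounds on $Q_\pm$ follow. If there is no two-cycle, the two intervals reduce to $\{Q^*\}$ and $\{J^*\}$. ■

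For part 2 we may assume $\eta<1$, since otherwise $\Phi\equiv0$ and part 1 applies. Then $\underline J\geq H(R(1))>0$ and $G(\overline Q)>0$. Choose compact intervals $I_W$ and $I_E\subset(0,\infty)$ that contain $[\underline Q,\overline Q]$ and $[\underline J,\overline J]$ in their respective interiors, with $G>0$ on $I_W$. By part 1, almost surely all beliefs eventually remain in these intervals. Put $\lambda^*=\Lambda(J^*)$ and

$$\hat H(Q)=H(Q)-J^*,\qquad\hat\Lambda(J)=\Lambda(J)-\lambda^*.$$

Define $\ell_W=-\hat H/G$ on $I_W$ and $\ell_E=\hat\Lambda/\Lambda$ on $I_E$, and extend each to $\mathbb R$ by its endpoint values. These functions are bounded and uniformly continuous. The error measures for workers and employers are

$$L_W(Q)=\int_{Q^*}^Q\ell_W(x)\,dx,\qquad L_E(J)=\int_{J^*}^J\ell_E(x)\,dx.$$

Each integrand is nonpositive to the left of the equilibrium value and nonnegative to its right, so $L_W,L_E\geq0$. The next Lemma gives the cancellation described in the Introduction.

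**Lemma B.3.** *There is $c_1>0$ such that, for all $Q\in I_W$ and $J\in I_E$,*

$$\begin{aligned}\ell_W(Q)\big(T(Q,\Lambda(J))-Q\big)&\leq-c_1L_W(Q)-\hat H(Q)\hat\Lambda(J),\\\ell_E(J)\Lambda(J)\big(H(Q)-J\big)&\leq-c_1L_E(J)+\hat H(Q)\hat\Lambda(J).\end{aligned}$$

**Proof.** By (4), the first left side equals $\ell_W(Q)(T(Q,\lambda^*)-Q)-\hat H(Q)\hat\Lambda(J)$. The factor $T(Q,\lambda^*)-Q$ has the sign of $Q^*-Q$ and absolute value at least $(1-\beta)|Q-Q^*|$. Using this and the monotonicity of $H$, we find

$$\ell_W(Q)\big(T(Q,\lambda^*)-Q\big)\leq-\frac{(1-\beta)|\hat H(Q)||Q-Q^*|}{\max_{I_W}G},\qquad L_W(Q)\leq\frac{|\hat H(Q)||Q-Q^*|}{\min_{I_W}G}.$$

The second left side equals $-\hat\Lambda(J)(J-J^*)+\hat H(Q)\hat\Lambda(J)$, and the monotonicity of $\Lambda$ gives $L_E(J)\leq\hat\Lambda(J)(J-J^*)/\min_{I_E}\Lambda$. Both inequalities therefore hold for small $c_1$. ■

**Proof of Theorem 1, part 2.** Number the agents as in (8), and write $\ell_l$ and $L_l$ for the functions belonging to agent $l$'s side of the market. Then $L_l(X_{l,t+1})=L_l(X_{l,t})+\gamma_{l,t}Y_{l,t}$, where

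$$Y_{l,t}=Z_{l,t}\int_0^1\ell_l(X_{l,t}+z\gamma_{l,t}Z_{l,t})\,dz.$$

By (14) and Lemma B.2, $E_tY_{l,t}^2$ is almost surely bounded in $t$. For each $\delta>0$ there is $C_\delta$ with $|\ell_l(x)-\ell_l(x')|\leq\delta+C_\delta|x-x'|$. Hence

$$\big|E_tY_{l,t}-\ell_l(X_{l,t})E_tZ_{l,t}\big|\leq\delta E_t|Z_{l,t}|+C_\delta\gamma_{l,t}E_tZ_{l,t}^2.$$

Letting $t\to\infty$ and then $\delta\to0$ shows that, almost surely,

$$E_tY_{l,t}=\ell_l(X_{l,t})E_tZ_{l,t}+o(1). \tag{17}$$

Call $\hat H(Q_{i,t})$ the *signal* of worker $i$, and $\hat\Lambda(J_{j,t})$ the signal of island $j$. All signals are bounded. We prove by induction on $k$ that the signal of agent $k$ tends to zero almost surely. Suppose this holds for all agents numbered below $k$, which is vacuous for $k=1$. Set

$$\rho_{l,t}=\tilde\gamma_{k,t}/\tilde\gamma_{l,t},\qquad W_t=\sum_{l\geq k}\rho_{l,t}L_l(X_{l,t}).$$

Then

$$W_{t+1}-W_t=\sum_{l\geq k}(\rho_{l,t+1}-\rho_{l,t})L_l(X_{l,t+1})+\sum_{l\geq k}\rho_{l,t}\gamma_{l,t}E_tY_{l,t}+\varepsilon^W_t, \tag{18}$$

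where $\varepsilon^W_t=\sum_{l\geq k}\rho_{l,t}\gamma_{l,t}(Y_{l,t}-E_tY_{l,t})$. The coefficients $\rho_{l,t}\gamma_{l,t}$ are $\mathcal F_t$-measurable and equal $\gamma_{k,t}(1+o(1))$, so $\sum\varepsilon^W_t$ converges almost surely. The first sum in (18) is at most $o(\gamma_{k,t})$, by (8) and because each $L_l(X_{l,t})$ is nonnegative and bounded in $t$.

For the second sum we apply Lemma B.3 to each term of (13), for $t$ large. The cross term $m_{ij,t}\hat H(Q_{i,t})\hat\Lambda(J_{j,t})$ enters with a minus sign for worker $i$ and a plus sign for island $j$. If both agents are numbered $k$ or higher, the two occurrences cancel. If only one is, the term is $o(1)$, because the other agent's signal tends to zero. If neither is, the term does not occur. Since $E_tn_{l,t}\geq\nu$,

$$\sum_{l\geq k}\ell_l(X_{l,t})E_tZ_{l,t}\leq-c_1\nu\sum_{l\geq k}L_l(X_{l,t})+o(1)\leq-c_2W_t+o(1).$$

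Here $c_2=c_1\nu/\sup_{l\geq k,\,t}\rho_{l,t}$ is positive on almost every path. Combining this with (17) and (18) gives

$$W_{t+1}\leq(1-c_2\gamma_{k,t})W_t+o(\gamma_{k,t})+\varepsilon^W_t.$$

Lemma B.1, applied path by path from a late enough date, yields $W_t\to0$. Since $\rho_{k,t}=1$, we obtain $L_k(X_{k,t})\to0$.

If $x$ is a limit point of $X_{k,t}$, then $L_k(x)=0$. The integrand $\ell_k$ is continuous, vanishes at the equilibrium value, and has one sign between that value and $x$. So $\ell_k(x)=0$. The signal of agent $k$ therefore tends to zero, which completes the induction.

We now have $\Lambda(J_{j,t})\to\lambda^*$ for all $j$. Every worker's target thus tends to $R(\lambda^*)=Q^*$, and Lemma B.2 gives $Q_{i,t}\to Q^*$. Every island's target then tends to $H(Q^*)=J^*$, and the same Lemma gives $J_{j,t}\to J^*$. ■

**Proof of Theorem 2.** In both cases $\Phi$ is not identically zero, so $\eta<1$.

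*Step 1: noise and confinement.* Define

$$\mathcal N_u=\max_a\ \sup_{u\leq k<v}\Big|\sum_{t=k}^{v-1}\varepsilon_{a,t}\Big|.$$

We will use deterministic gains with $\sum_t\gamma_{a,t}^2\leq1$ for each $a$. For such gains (16) gives $EV(X_{a,t})\leq e^{K'}V(X_{a,0})$, so (14) bounds $EZ_{a,t}^2$ uniformly. The Kolmogorov–Doob maximal inequality then gives

$$P(\mathcal N_u>\delta)\leq K''\delta^{-2}\max_a\sum_{t\geq u}\gamma_{a,t}^2, \tag{19}$$

where $K''$ depends neither on the gains nor on the process of episodes.

Choose $\delta_*\in(0,1)$ so that $H(R(1)+\delta_*)\geq2\delta_*$ and every $J_{j,0}\geq2\delta_*$. Suppose $\mathcal N_0\leq\delta_*$. By (15) and Lemma B.1, workers' beliefs always lie in $[R(0)-\delta_*,R(1)+\delta_*]$. Islands' targets are then at least $2\delta_*$, so their beliefs lie between $\delta_*$ and $\max\{J_{j,0},\phi Ey\}+1$. Hence there are positive constants $\kappa_*$ and $D$, independent of the gains and episodes, such that on this event

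$$\kappa_{a,t}\geq\kappa_*\quad\text{and}\quad|\tau_{a,t}-X_{a,t}|\leq D\quad\text{for all }a,t.$$

*Step 2: alternating best responses.* For even $k$, let "side $k$" be the islands and let $B_k=R\circ\Lambda$. For odd $k$, let side $k$ be the workers and let $B_k=H$. Let $\sigma_k=1$ if $k\equiv0,1\pmod 4$, and $\sigma_k=-1$ otherwise. Then $\sigma_{k+1}B_k(X)$ is a continuous, nondecreasing function of $\sigma_kX$. Call $(x_k)_{k\geq0}$ a *chain* if $x_0\leq\min_jJ_{j,0}$, $x_k>0$ for even $k$, and

$$\mu_k=\sigma_{k+1}\big(B_k(x_k)-x_{k+1}\big)>0\quad\text{for all }k.$$

Given a chain, choose $\delta_k\in(0,\delta_*]$ and $\Gamma_k\geq1$ so that $De^{-\kappa_*\Gamma_k}+\delta_k\leq\mu_k/2$ and, for $X$ in the domain of $B_k$,

$$\sigma_k(X-x_k)\geq-(ND+1)\delta_k\ \Longrightarrow\ \sigma_{k+1}\big(B_k(X)-x_{k+1}\big)\geq\mu_k/2. \tag{20}$$

Divide time into blocks $[t_k,t_{k+1})$ with $t_0=0$. Say that the gains *fit* the chain if, over block $k$, the gains of each agent on side $k$ sum to at most $\delta_k$ and those of each agent on side $k+1$ sum to at least $\Gamma_k$. We claim that, if the gains fit and $\mathcal N_{t_k}\leq\delta_k$ for all $k$, then

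$$\sigma_k(X_{a,t_k}-x_k)\geq0\quad\text{for every }k\text{ and every }a\text{ on side }k. \tag{21}$$

This holds for $k=0$. Suppose it holds for $k$. By (15), an agent on side $k$ moves by at most $(ND+1)\delta_k$ during block $k$. By (20), throughout the block every target $\tau$ on side $k+1$ satisfies $\sigma_{k+1}(\tau-x_{k+1})\geq\mu_k/2$. For an agent $a$ on that side, apply Lemma B.1 to $-\sigma_{k+1}(X_{a,t}-x_{k+1})$ with $z=-\mu_k/2$. The initial excess over $z$ is at most $D$, so

$$\sigma_{k+1}(X_{a,t_{k+1}}-x_{k+1})\geq\mu_k/2-De^{-\kappa_*\Gamma_k}-\delta_k\geq0.$$

This proves (21).

*Step 3: part 1.* Here $R\circ\Lambda$ is strictly increasing, and $H$ is strictly decreasing on $[R(0),R(1)]$. Starting from $x_0=\min_jJ_{j,0}>\overline J$, we can therefore choose in turn

$$x_1\in\big(\overline Q,B_0(x_0)\big),\quad x_2\in\big(H(x_1),\underline J\big),\quad x_3\in\big(B_2(x_2),\underline Q\big),\quad x_4\in\big(\overline J,H(x_3)\big),$$

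and repeat. This produces a chain.

Fix $\zeta\in(0,\frac12)$. Choose $1/N>g_0\geq g_1\geq\dots>0$ and block lengths $t_{k+1}-t_k=\lceil\Gamma_k/g_k\rceil$ recursively, so that

$$(\Gamma_k+1)g_k\leq\zeta4^{-k}\min_{l\leq k}\delta_l^2\quad\text{and}\quad(t_{k+1}-t_k)\,g_{k+1}\leq\delta_k.$$

During block $k$, give side $k+1$ the gain $g_k$ and side $k$ the gain $g_{k+1}$. These gains are nonincreasing, have infinite sums, and fit the chain. An agent's squared gains sum to at most $(\Gamma_k+1)g_k$ over block $k$, and hence to at most $2\zeta4^{-k}\delta_k^2$ from $t_k$ onward.

By (19), the probability that $\mathcal N_{t_k}>\delta_k$ for some $k$ is at most $3K''\zeta$. So for small $\zeta$, (21) holds with probability at least $P_0$. On that event every belief lies infinitely often above, and infinitely often below, its interval in part 1 of Theorem 1. That theorem supplies the opposite inequalities for the upper and lower limits.

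*Step 4: part 2.* We have $\Phi(x)\leq J^*<x<\Phi^2(x)$. Since $H$ is nonincreasing, this implies $R(\Lambda(\Phi(x)))<R(\Lambda(x))$. Put $x_0=x$. By continuity we can take $x_1$ slightly below $B_0(x_0)$, $x_2$ slightly above $H(x_1)$, and $x_3$ slightly above $B_2(x_2)$, in such a way that

$$x_2<x_0,\qquad x_3<x_1,\qquad H(x_3)>x_0.$$

Setting $x_{k+4}=x_k$ gives a periodic chain, so we may take $\delta_k=\delta$ and $\Gamma_k=\Gamma$ for all $k$.

Choose an integer $q\geq2$ with $4\Gamma/q\leq\delta/2$. Let $g$ equal $2\Gamma/q$ on $[1,q]$ and $2\Gamma/q^3$ on $[q+1,q^2]$, and let it be linear in between. Extend it to $[1,\infty)$ by $g(q^2z)=q^{-2}g(z)$. Then $g$ is continuous and nonincreasing, $zg(z)$ is bounded above and away from zero, and $z^2|g'(z)|$ is bounded where defined. Moreover,

$$\int_{q^k}^{q^{k+1}}g(z)\,dz\ \text{ is at least }\Gamma\text{ for even }k\text{ and at most }\delta/2\text{ for odd }k.$$

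Let $z_0$ be an even power of $q$, and put $t_k=(q^k-1)z_0$. Give workers the gain $g(t+z_0)$ and islands the gain $q\,g(q(t+z_0))$. These gains are nonincreasing and of exact order $1/t$, with decrements $O(t^{-2})$.

The sum of either gain over a block is at least the corresponding integral, and exceeds it by at most its first term, which is $O(1/z_0)$. The sums of squares are also $O(1/z_0)$. For large $z_0$, therefore, the gains satisfy Assumption C and fit the chain, and (19) gives $P(\mathcal N_0\leq\delta)\geq P_0$. On this event (21) holds, because $\mathcal N_{t_k}\leq\mathcal N_0$. Since $x_2<x_0$ and $x_3<x_1$, no belief has a limit. ■

## Appendix C: Proofs of results in Section 4

**Proof of Theorem 3.** At $J=c\theta/p(\theta)$ we have $\Lambda(J)/J=p(\theta)^2/(c\theta)$. Thus (a) holds if and only if $\Lambda(J)/J$ is nonincreasing on $(0,\infty)$.

($a\Rightarrow b$). By Theorem 1 it suffices to rule out $\underline J<\overline J$. If this inequality holds, then $\eta<1$, $\underline J>0$ and $\underline Q<\overline Q$. Recall that $H(\underline Q)=\overline J$ and $H(\overline Q)=\underline J$. Using (12), condition (a) and item 3 of Lemma 1, we obtain

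$$\begin{aligned}(1-\beta)\big(\underline Q-R(0)\big)&=\underline J\,\overline J\cdot\frac{\Lambda(\underline J)}{\underline J}\cdot\frac{G(\underline Q)}{H(\underline Q)}\\&\geq\underline J\,\overline J\cdot\frac{\Lambda(\overline J)}{\overline J}\cdot\frac{G(\overline Q)}{H(\overline Q)}=(1-\beta)\big(\overline Q-R(0)\big).\end{aligned}$$

This contradicts $\underline Q<\overline Q$.

($b\Rightarrow a$). If (a) fails, there are $0<J_1<J_2$ with $J_2\Lambda(J_1)<J_1\Lambda(J_2)$. Take $U(w)=w$, $\eta=\frac12$ and $\underline w=b$, and let $F$ be a point mass at some $\bar y>b$. On $[R(0),R(1)]$ we have $G=H=\phi(\bar y-r)/2$. At $Q=R(\lambda)$, equations (1) and (12) give $r-b=\beta(1-\alpha)\lambda G$. Solving these two relations yields

$$\Phi(J)=\frac{A_0}{2/\Delta+\Lambda(J)},\qquad\text{where }A_0=\frac{\bar y-b}{\beta(1-\alpha)}.$$

Taking $\beta(1-\alpha)$ close to one makes $2/\Delta$ as small as we wish. We can then choose $\bar y$ so that

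$$J_2\big(2/\Delta+\Lambda(J_1)\big)<A_0<J_1\big(2/\Delta+\Lambda(J_2)\big).$$

Now $\Phi(J_2)<J_1<J_2<\Phi(J_1)$. Hence $J_2>J^*$ and $\Phi^2(J_2)\geq\Phi(J_1)>J_2$. Part 2 of Theorem 2 shows that (b) fails. ■

**Derivation of (10).** Let $\Sigma(r)=E(y-r)^+$, so that $\Sigma'=-(1-F)$. With $U(w)=w$ we have $G=\eta\phi\Sigma$ and $H=(1-\eta)\phi\Sigma$ on $[R(0),R(1)]$. Along $Q=R(\lambda)$, equations (1) and (12) give $r-b=\eta\Delta\lambda\Sigma(r)$. Implicit differentiation at the REE gives

$$\frac{d\log H}{d\log\lambda}=-\frac{\eta\Delta h}{1+\eta\Delta h}.$$

By (9), $d\log\Lambda/d\log J=\xi/(1-\xi)$. Since $\Phi(J^*)=J^*$, the product of these two elasticities is $\Phi'(J^*)$. ■

## References

[1] Angeli, D. and Sontag, E.D. (2003), Monotone control systems, IEEE Transactions on Automatic Control 48, 1684-1698.

[2] Borkar, V.S. (1997), Stochastic approximation with two time scales, Systems and Control Letters 29, 291-294.

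[3] Di Pace, F., Mitra, K. and Zhang, S. (2021), Adaptive learning and labor market dynamics, Journal of Money, Credit and Banking 53, 441-475.

[4] Duvocelle, B., Mertikopoulos, P., Staudigl, M. and Vermeulen, D. (2018), Multi-agent online learning in time-varying games, arXiv:1809.03066.

[5] Evans, D., Evans, G.W. and McGough, B. (2021), Learning when to say no, Journal of Economic Theory 194, 105240.

[6] Fudenberg, D. and He, K. (2026), Patient learning in endogenous environments, arXiv:2611.37896.

[7] Giannitsarou, C. (2003), Heterogeneous learning, Review of Economic Dynamics 6, 885-906.

[8] Goh, B.S. (1977), Global stability in many-species systems, American Naturalist 111, 135-143.

[9] Guesnerie, R. (1992), An exploration of the eductive justifications of the rational-expectations hypothesis, American Economic Review 82, 1254-1278.

[10] Hall, P. and Heyde, C.C. (1980), Martingale Limit Theory and Its Application, Academic Press, New York.

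[11] Honkapohja, S. and Mitra, K. (2006), Learning stability in economies with heterogeneous agents, Review of Economic Dynamics 9, 284-309.

[12] Leslie, D.S. and Collins, E.J. (2003), Convergent multiple-timescales reinforcement learning algorithms in normal form games, Annals of Applied Probability 13, 1231-1251.

[13] Lucas, R.E. and Prescott, E.C. (1974), Equilibrium search and unemployment, Journal of Economic Theory 7, 188-209.

[14] McCall, J.J. (1970), Economics of information and job search, Quarterly Journal of Economics 84, 113-126.

[15] Milgrom, P. and Roberts, J. (1991), Adaptive and sophisticated learning in normal form games, Games and Economic Behavior 3, 82-100.

[16] Nguyen, H.H., Nguyen, Q., Nguyen, A.D. and Maguluri, S.T. (2026), Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580.

[17] Petrongolo, B. and Pissarides, C.A. (2001), Looking into the black box: a survey of the matching function, Journal of Economic Literature 39, 390-431.

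[18] Pissarides, C.A. (1985), Short-run equilibrium dynamics of unemployment, vacancies, and real wages, American Economic Review 75, 676-690.

[19] Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics, ed. Rustagi, J.S., Academic Press, New York, 233-257.

[20] Sayin, M.O. and Cetiner, K.A. (2021), On the heterogeneity of independent learning dynamics in zero-sum stochastic games, arXiv:2112.06181.

[21] Schäfer, D. and Singleton, C. (2015), Unemployment and econometric learning, MPRA Paper 65009.

[22] Tsitsiklis, J.N. (1994), Asynchronous stochastic approximation and Q-learning, Machine Learning 16, 185-202.
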